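\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\xb}{\bm{x}}
\newcommand{\zb}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ub}{\bm{u}}
\newcommand{\eb}{\bm{e}}
\newcommand{\db}{\bm{d}}
\newcommand{\wb}{\bm{w}}
\newcommand{\Ab}{\bm{A}}
\newcommand{\Bb}{\bm{B}}
\newcommand{\Cb}{\bm{C}}
\newcommand{\Mb}{\bm{M}}
\newcommand{\Sb}{\bm{S}}
\newcommand{\Ub}{\bm{U}}
\newcommand{\Wb}{\bm{W}}
\newcommand{\Hb}{\bm{H}}
\newcommand{\Vb}{\bm{V}}
\newcommand{\Nb}{\bm{N}}
\newcommand{\Ib}{\bm{I}}
\newcommand{\mub}{\bm{\mu}}
\newcommand{\Lb}{\bm{\Lambda}}
\newcommand{\until}{\mathbf{U}}
\DeclareMathOperator{\erf}{erf}
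\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof for a Mixed-Integer Convex Reformulation \\ of Risk Signal Temporal Logic Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Han, Verhagen, Liang, and Tumova recently reformulated Risk Signal Temporal Logic planning in Gaussian belief space as a mixed-integer convex program that is sound, is complete, and has the same optimal inputs as the original problem. Their setting is a linear model with positive definite noise covariances and maximum likelihood observations. Specifications are negation-free and use risk predicates of level below $1/2$, bounds on the total variance, and bounds on the input norm. The measurement information is the maximum, in the semidefinite order, of finitely many matrix-concave functions. We give a simpler, self-contained proof under the same assumptions. One least-squares identity handles both the dynamics and the predicates, and a relaxed solution is made exact by raising each precision matrix to its only upper bound. The proof needs no Woodbury identity, Schur complement criterion, or monotonicity of the Riccati map.
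\end{abstract}

\section{Introduction}
A task such as \textit{keep clear of the shelves, and enter the aisle within a minute, but not before the position estimate is accurate} combines timing, geometry, and uncertainty. Signal Temporal Logic (STL)~\cite{maler} expresses the first two, and Risk STL (RiSTL)~\cite{safaoui} adds predicates on uncertain states. Vahs et al.~\cite{vahs} evaluate such predicates on a Gaussian belief whose covariance depends on the planned motion. This leads to a non-convex problem, which they solve locally.

Han et al.~\cite{han} replace that problem by a mixed-integer convex program (MICP). They work with the precision matrix and relax its update to a matrix inequality, following Bostr\"om-Rost et al.~\cite{bostrom}. Their main theorem states that the relaxation changes neither the feasible nor the optimal inputs. It concerns linear Gaussian models with maximum likelihood observations, piecewise matrix-concave measurement information, and negation-free formulas over three types of predicates, with risk levels below $1/2$. Related semidefinite formulations appear in sensor scheduling~\cite{maity}, steady-state experimental design~\cite{sagnol}, and persistent monitoring~\cite{pinto}.

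The proof in~\cite{han} is the only earlier one that we know. It obtains the relaxed constraint from the Woodbury identity and a Schur complement, and the convexity of the risk predicates from two more Schur complements. It then compares a relaxed and an exact trajectory, using the monotonicity of the prediction map, of the predicates, and of the robustness.

Our proof starts from the observation that each precision matrix after the initial one is bounded from above by just one constraint of the MICP. Increasing it cannot violate any other constraint. We may therefore raise it to that bound, which is the exact filter update. The matrix facts needed for this step, and for convexity, all come from the formula for a weighted least-norm problem.

Both tools are classical. The formula is a form of the Gauss--Markov theorem, and its link to concavity and monotonicity is known from shorted operators~\cite{anderson} and from linear models~\cite{pukelsheim}. Applied to the prediction step, it is the least-squares view of the Kalman filter~\cite{willems,bamieh}. Moving a variable to its only bound is the one-sided case of Fourier--Motzkin elimination.

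Our contribution is the resulting proof; the MICP and the theorem belong to~\cite{han}. We prove every auxiliary statement that we use, and treat concave and piecewise concave information in one argument. We also show that a feasible problem has a minimizer when the control effort has positive weight.

\section{Preliminaries}
\label{sec:prelim}
We write $\preceq$ for the semidefinite order on symmetric matrices. A function $\mathcal F$ with symmetric matrix values is \textit{matrix-concave} if $\xb^\top\mathcal F(\cdot)\xb$ is concave for every $\xb$. Monotonicity in a matrix argument refers to $\preceq$.

\subsection{Gaussian Belief Dynamics}
The model is that of~\cite{han}. The state in $\mathbb R^n$ has system matrices $\Ab_t,\Bb_t$ and process noise covariance $\Wb_t\succ0$. It is measured through $\Hb_t$, with a noise covariance $\Vb_t(\cdot)\succ0$ that depends continuously on the state. A belief $\bb_t=(\mub_t,\Lb_t)$ consists of a mean and a precision (inverse covariance). Under maximum likelihood observations, that is, with zero innovations, the belief evolves as
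\begin{align}
\mub_{t+1}&=\Ab_t\mub_t+\Bb_t\ub_t,\label{eq:mean}\\
\Lb_{t+1}&=\bar\Lb_{t+1}+\mathcal I_{t+1}(\mub_{t+1}),\label{eq:exact}
\end{align}
for $t=0,\ldots,T-1$, where
\begin{align}
\bar\Lb_{t+1}&:=(\Ab_t\Lb_t^{-1}\Ab_t^\top+\Wb_t)^{-1},\label{eq:pred}\\
\mathcal I_t(\mub)&:=\Hb_t^\top\Vb_t(\mub)^{-1}\Hb_t\succeq0.\notag
\end{align}
The initial belief is given and has $\Lb_0\succ0$, so~\eqref{eq:exact} keeps every $\Lb_t$ positive definite. We write $\bb$ and $\ub$ for the belief and input trajectories.

\begin{assumption}\label{as:info}
For each $t$ there are matrix-concave functions $\mathcal I_t^{(0)},\ldots,\mathcal I_t^{(K)}$ on $\mathbb R^n$ such that, at every $\mub$, we have $\mathcal I_t^{(k)}(\mub)\preceq\mathcal I_t(\mub)$ for all $k$, with equality for at least one $k$.
\end{assumption}

We call a piece that gives equality \textit{maximal} at $\mub$. A matrix-concave $\mathcal I_t$ is the case $K=0$. The pieces need not be positive semidefinite.

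\subsection{Belief Space Risk Signal Temporal Logic}
Formulas in positive normal form are built from predicates $p$ with $\land$, $\lor$, $\square_I$, $\lozenge_I$, and $\until_I$, where $I$ is a nonempty bounded interval of nonnegative integers. Omitting the arguments $(\bb,\ub)$, their robustness is
\begin{align*}
\rho^p(t)&=h^p(\bb_t,\ub_t),\\
\rho^{\varphi\land\psi}(t)&=\min\{\rho^\varphi(t),\rho^\psi(t)\},\\
\rho^{\varphi\lor\psi}(t)&=\max\{\rho^\varphi(t),\rho^\psi(t)\},\\
\rho^{\square_I\varphi}(t)&=\min\nolimits_{s\in t+I}\rho^\varphi(s),\\
\rho^{\lozenge_I\varphi}(t)&=\max\nolimits_{s\in t+I}\rho^\varphi(s),\\
\rho^{\varphi\until_I\psi}(t)&=\max\nolimits_{s\in t+I}\min\big(\{\rho^\psi(s)\}\\
&\qquad\qquad\cup\{\rho^\varphi(s'):t\le s'<s\}\big).
\end{align*}
The horizon $T$ is long enough for all terms of $\rho^\varphi(\bb,\ub,0)$ to be defined.

\subsection{A Least-Squares Identity}
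\begin{lemma}\label{lem:ls}
Let $\Mb\succ0$, let $\Cb$ have linearly independent rows, and put $\Sb=(\Cb\Mb^{-1}\Cb^\top)^{-1}$. For every $\xb$,
\begin{equation*}
\xb^\top\Sb\xb=\min\{\eb^\top\Mb\eb:\Cb\eb=\xb\}.
\end{equation*}
\end{lemma}
\begin{proof}
The vector $\eb_*=\Mb^{-1}\Cb^\top\Sb\xb$ solves $\Cb\eb=\xb$, and every solution is $\eb=\eb_*+\db$ with $\Cb\db=0$. Since $\Mb\eb_*=\Cb^\top\Sb\xb$, the cross term vanishes and $\eb^\top\Mb\eb=\xb^\top\Sb\xb+\db^\top\Mb\db$.
\end{proof}

\section{Problem Formulation}
\subsection{Atomic Predicates}
The risk, uncertainty, and control-magnitude predicates of~\cite{han} have the functions
\begin{subequations}\label{eq:predicates}
\begin{align}
h^{p_{\mathrm{lin}}}&=\Nb^\top\mub-D-\kappa_\tau\sqrt{2\Nb^\top\Lb^{-1}\Nb},\label{eq:risk}\\
h^{p_{\mathrm{unc}}}&=\varepsilon-\tr(\Lb^{-1}),\label{eq:unc}\\
h^{p_{\mathrm{slow}}}&=u_{\max}-\|\ub\|_2.\label{eq:slow}
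\end{align}
\end{subequations}
Here $\Nb\ne0$, $D\in\mathbb R$, $\varepsilon,u_{\max}\ge0$, and $\kappa_\tau=\erf^{-1}(1-2\tau)$. These parameters may vary between predicates. The value~\eqref{eq:risk} is the $\tau$-quantile of $\Nb^\top\xb-D$ under the belief.

\begin{assumption}\label{as:spec}
The specification $\varphi$ is in positive normal form over the predicates~\eqref{eq:predicates}. Every risk level satisfies $0<\tau<1/2$, so that $\kappa_\tau>0$.
\end{assumption}

\subsection{Trajectory Optimization}
\begin{problem}\label{prob}
For a weight $\alpha\ge0$ and the given $\bb_0$, solve
\begin{align*}
\min_{\bb,\ub,\eta}\quad&\alpha\textstyle\sum_{t=0}^{T-1}\|\ub_t\|_2^2-\eta\\
\text{s.t.}\quad&\eqref{eq:mean},\ \eqref{eq:exact},\quad\rho^\varphi(\bb,\ub,0)\ge\eta\ge0.
\end{align*}
\end{problem}

We recall the standard encoding of the robustness constraint~\cite{belta,kurtz}. Unfold $\rho^\varphi(\bb,\ub,0)$ into a finite tree of minima and maxima whose leaves are predicate values. Give each node $v$ a binary variable $z_v$, equal to $1$ at the root. Require $z_c\ge z_v$ for each child $c$ of a minimum node $v$, and $\sum_c z_c\ge z_v$ over the children of a maximum node $v$. A leaf with $z_v=1$ is \textit{selected} and imposes $h^p(\bb_t,\ub_t)\ge\eta$. These constraints, denoted by $\mathcal C_\varphi$, satisfy
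\begin{equation}\label{eq:encoding}
\mathcal C_\varphi\text{ holds for some }\zb\iff\rho^\varphi(\bb,\ub,0)\ge\eta.
\end{equation}
Indeed, under $\mathcal C_\varphi$, every node with $z_v=1$ has value at least $\eta$, as one sees from the leaves upward. For the converse, set $z_v=1$ exactly at the nodes of value at least $\eta$.

Replacing the robustness constraint in Problem~\ref{prob} by $\mathcal C_\varphi$ gives the direct mixed-integer nonlinear program (MINLP). By~\eqref{eq:encoding}, it has the same feasible pairs $(\ub,\eta)$ as Problem~\ref{prob}.

\section{Mixed-Integer Convex Reformulation}
\subsection{Convex Reformulation of Belief Dynamics}
In place of~\eqref{eq:exact}, the MICP of~\cite{han} requires one of the matrices
{\small
\begin{equation*}
\mathcal P_t^{(k)}:=\begin{bmatrix}
\Wb_t^{-1}+\mathcal I_{t+1}^{(k)}-\Lb_{t+1}&\Wb_t^{-1}\Ab_t\\
\Ab_t^\top\Wb_t^{-1}&\Lb_t+\Ab_t^\top\Wb_t^{-1}\Ab_t
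\end{bmatrix}
\end{equation*}}%
to be positive semidefinite, where $\mathcal I_{t+1}^{(k)}$ is evaluated at $\mub_{t+1}$. With $\wb=\xb-\Ab_t\eb$, the quadratic form of $\mathcal P_t^{(k)}$ at the vector $(\xb,-\eb)$ is
\begin{equation}\label{eq:form}
\eb^\top\Lb_t\eb+\wb^\top\Wb_t^{-1}\wb+\xb^\top\big(\mathcal I_{t+1}^{(k)}-\Lb_{t+1}\big)\xb.
\end{equation}

\begin{lemma}\label{lem:block}
For $\Lb_t\succ0$, we have $\mathcal P_t^{(k)}\succeq0$ if and only if $\Lb_{t+1}\preceq\bar\Lb_{t+1}+\mathcal I_{t+1}^{(k)}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:ls} with $\Cb=[\Ab_t\ \ \Ib]$ and $\Mb=\diag(\Lb_t,\Wb_t^{-1})$, for which $\Sb=\bar\Lb_{t+1}$. It shows that the minimum of~\eqref{eq:form} over $\eb$ is $\xb^\top(\bar\Lb_{t+1}+\mathcal I_{t+1}^{(k)}-\Lb_{t+1})\xb$.
\end{proof}

\subsection{Convexity of Predicate Constraints}
\begin{lemma}\label{lem:pred}
For $\kappa_\tau>0$ and on $\Lb\succ0$, each function in~\eqref{eq:predicates} is concave in $(\mub,\Lb,\ub)$ and nondecreasing in $\Lb$.
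\end{lemma}
\begin{proof}
Lemma~\ref{lem:ls} with $\Cb=\Nb^\top$, $\Mb=\Lb$, and $\xb=1$ gives, for $r>0$,
\begin{equation*}
(\Nb^\top\Lb^{-1}\Nb)^r=\max_{\Nb^\top\eb=1}(\eb^\top\Lb\eb)^{-r}.
\end{equation*}
The right side is a maximum of convex nonincreasing functions of $\Lb$, so it is convex and nonincreasing. Take $r=1/2$ for~\eqref{eq:risk}. For~\eqref{eq:unc}, take $r=1$ and sum over the coordinate vectors $\Nb$. The function~\eqref{eq:slow} is concave and free of $\Lb$.
\end{proof}

\subsection{Final MICP Formulation}
Let $\zb$ also contain binary variables $z_{t,k}$ that choose a piece at each step. With $\bb_0$ fixed and symmetric variables $\Lb_t$, the program of~\cite{han} is
\begin{subequations}\label{eq:micp}
\begin{align}
\min_{\bb,\ub,\eta,\zb}\quad&\alpha\textstyle\sum_{t=0}^{T-1}\|\ub_t\|_2^2-\eta\\
\text{s.t.}\quad&\eqref{eq:mean},\quad\mathcal C_\varphi,\quad\eta\ge0,\\
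&\Lb_t\succ0\qquad(0\le t\le T),\\
&\textstyle\sum_k z_{t,k}=1\qquad(0\le t<T),\\
&z_{t,k}=1\ \Rightarrow\ \mathcal P_t^{(k)}\succeq0.\label{eq:micp_block}
\end{align}
\end{subequations}
As in~\cite{han}, the binary variables switch constraints on, and mixed-integer convexity means convexity for each fixed $\zb$. The feasible pairs of~\eqref{eq:micp} depend on $\mathcal C_\varphi$ only through~\eqref{eq:encoding}, so any other exact encoding gives the same pairs.

\section{Theoretical Analysis}
The following statement collects Theorems~1 and~2 of~\cite{han}, together with the convexity and equivalence results on which they rest.

\begin{theorem}[Han et al.]\label{thm}
For the model of Section~\ref{sec:prelim}, under Assumptions~\ref{as:info} and~\ref{as:spec}, the program~\eqref{eq:micp} is convex for each fixed $\zb$. It has the same feasible pairs $(\ub,\eta)$ as Problem~\ref{prob} and its MINLP formulation. Hence it is sound and complete, and it has the same optimal value and the same globally optimal input trajectories.
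\end{theorem}
\begin{proof}
\textit{(Convexity)} For each $(\xb,\eb)$, the form~\eqref{eq:form} is concave in the decision variables, so $\mathcal P_t^{(k)}\succeq0$ is a convex constraint. The selected predicate constraints are convex by Lemma~\ref{lem:pred}. The objective and the other constraints are plainly convex.

\textit{(Completeness)} Given a feasible point of the MINLP, choose a maximal piece at each step. Then~\eqref{eq:exact} and Lemma~\ref{lem:block} give~\eqref{eq:micp_block}, so the point is feasible for~\eqref{eq:micp}.

\textit{(Soundness)} Take a feasible point of~\eqref{eq:micp} and modify it for $t=0,\ldots,T-1$ in turn. At step $t$, compute $\Ub:=\bar\Lb_{t+1}+\mathcal I_{t+1}(\mub_{t+1})$ from the current $\Lb_t$. If $k$ is the chosen piece, Lemma~\ref{lem:block} gives
\begin{equation*}
\Lb_{t+1}\preceq\bar\Lb_{t+1}+\mathcal I_{t+1}^{(k)}\preceq\Ub.
\end{equation*}
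Raise $\Lb_{t+1}$ to $\Ub$ and switch to a maximal piece. By Lemma~\ref{lem:block}, constraint~\eqref{eq:micp_block} still holds at step $t$. The only other occurrences of $\Lb_{t+1}$ are in $\Lb_{t+1}\succ0$, in the selected predicates, which are nondecreasing by Lemma~\ref{lem:pred}, and, if $t+1<T$, as a summand of the lower diagonal block of the matrices $\mathcal P_{t+1}^{(j)}$. An increase violates none of these constraints, so the point stays feasible.

Step $t$ establishes~\eqref{eq:exact} at $t$, and later steps do not undo it. The final point is thus feasible for the MINLP, with the same $(\ub,\eta)$.

\textit{(Optimality)} The three problems have the same feasible pairs $(\ub,\eta)$ and minimize the same function of them.
\end{proof}

\begin{remark}[Existence of a minimizer]
In Theorem~\ref{thm}, optimal values are infima, and one problem attains its infimum exactly when the others do. This is also what the proof in~\cite{han} establishes.

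If $\alpha>0$ and the problem is feasible, the infimum is attained. To see this, let $R(\ub)$ be the robustness of the exact trajectory. It is continuous, so the feasible pairs $0\le\eta\le R(\ub)$ form a closed set. The means are affine in $\ub$, so~\eqref{eq:predicates} gives $R(\ub)\le c(1+\|\ub\|_2)$ for a constant $c$. The objective is then at least $\alpha\|\ub\|_2^2-c(1+\|\ub\|_2)$, and its feasible sublevel sets are compact.

For $\alpha=0$, attainment can fail. Take $T=1$, scalar data $\Ab_0=\Bb_0=\Wb_0=\Hb_1=\Vb_1=\Nb=1$, and $\varphi=\lozenge_{[1,1]}p_{\mathrm{lin}}$. Then $R(\ub)$ equals $\ub_0$ plus a constant, and all three problems are unbounded.
\end{remark}

Table~\ref{tab} compares the two proofs. Lemma~\ref{lem:ls} is a variational counterpart of the Schur complement, and it yields concavity and monotonicity together. Our soundness argument still runs over time, but its only invariant is feasibility. It needs no second trajectory and no monotonicity of the map~\eqref{eq:pred}, because $\Lb_t$ enters $\mathcal P_t^{(k)}$ with a plus sign. The selected predicates never change, so the robustness does not have to be evaluated again.

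\begin{table}[t]
\caption{Ingredients of the two proofs.}
\label{tab}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{p{2.1cm}p{3.6cm}p{2.0cm}}
\toprule
Step & Proof in~\cite{han} & This proof\\
\midrule
Block constraint & Woodbury identity and a Schur complement & Lemma~\ref{lem:ls}\\
Concave predicates & Two Schur complements; convexity of $\tr(\Lb^{-1})$ quoted & Lemma~\ref{lem:ls}\\
Monotone predicates & Inversion reverses $\preceq$ & Same formula\\
Soundness & Two trajectories, monotone prediction map, monotone robustness & Raise $\Lb_{t+1}$ to its bound\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We reproved the main theorem of~\cite{han} under its original assumptions. A single least-squares identity identifies the relaxed constraint as an upper bound on the next precision, and shows that the predicates are concave and favor higher precision. Raising the precisions to their bounds, in time order, then turns any solution of the MICP into an exact plan with the same inputs and cost.

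\end{document}
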